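\documentclass[reqno]{amsart}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[A short proof of Pontryagin principles]{A short proof of the Pontryagin principles of Blot and Ngo in infinite horizon and discrete time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give one short proof of the five weak Pontryagin principles of Blot and Ngo for finite-dimensional, discrete-time problems in infinite horizon. We work under their assumptions: light conditions of differentiability and continuity, a Mangasarian--Fromovitz condition on the controls, and invertibility (or, for difference inequations, positivity) of the differential of the dynamics with respect to the state. All the multipliers come from a single use of the Hahn--Banach theorem. No multiplier rule, no bound on multipliers and no extraction of subsequences is needed.
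\end{abstract}
\maketitle

\section{Introduction}
Our purpose is to simplify the proof of the maximum principles of Blot and Ngo \cite{BN} without adding to their assumptions or weakening their conclusions. We begin with the problems.

At each date $t\in\N$ we are given a nonempty open set $X_t\subset\R^n$ of states, a nonempty set $U_t\subset\R^d$ of controls, and two mappings $f_t:X_t\times U_t\to X_{t+1}$ and $\phi_t:X_t\times U_t\to\R$. We fix $\sigma\in X_0$ and one of the two systems below, where the inequality is coordinatewise.
\begin{itemize}
\item[(Di)] $x_{t+1}\le f_t(x_t,u_t)$ for all $t\in\N$.
\item[(De)] $x_{t+1}= f_t(x_t,u_t)$ for all $t\in\N$.
\end{itemize}
A process $z=(x_t,u_t)_{t\in\N}\in\prod_{t}(X_t\times U_t)$ is \emph{admissible} if it obeys this system and $x_0=\sigma$. Write $J_h(z):=\sum_{t=0}^h\phi_t(x_t,u_t)$. One looks for an admissible process $\hat z=(\hat x_t,\hat u_t)_{t\in\N}$ which is optimal in one of three senses.
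\begin{itemize}
\item[$(P^1)$] $\hat z$ maximizes $\lim_h J_h(z)$ among the admissible $z$ for which this limit exists in $\R$.
\item[$(P^2)$] $\limsup_h\,(J_h(\hat z)-J_h(z))\ge0$ for every admissible $z$.
\item[$(P^3)$] $\liminf_h\,(J_h(\hat z)-J_h(z))\ge0$ for every admissible $z$.
\end{itemize}

The paper is arranged as follows. Section 2 fixes the notation and states the two theorems that we quote, those of Hahn--Banach and of Brouwer.

In Section 3 we prove the weak principle for controls constrained by equalities and inequalities (Theorem \ref{main}). The proof in \cite{BN} follows the reduction to finite horizon of Blot and Chebbi \cite{BCh}. To each truncated problem it applies a multiplier rule of \cite{Bl2}, which rests on the Farkas lemma and on Halkin's implicit function theorem \cite{Ha}. It then normalizes the multipliers, controls the adjoint variables (separately under invertibility and under positivity), proves compactness lemmas for the remaining multipliers, and passes to the limit along subsequences. The later results of Bachir and Blot in Banach spaces \cite{BB1,BB2}, for continuously differentiable dynamics, are also limits of finite-horizon principles.

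Here no finite-horizon multiplier is constructed. We linearize the whole problem along finitely supported variations and obtain one convex cone $C$ in a space $Y$ of finitely supported families. Elimination from the last date backwards gives $C+F=Y$, where $F$ is the finite-dimensional space of the coordinates attached to the criterion and to the first step of the dynamics. Optimality gives $C\ne Y$. Hence some linear form is nonnegative on $C$ and nonzero on $F$, and its coordinates are the multipliers.

In Section 4 we check that Theorem \ref{main} contains Theorems 3.1, 3.2, 4.3, 4.7 and 4.8 of \cite{BN}.

\section{Notation and recall}
We write $\N_*=\N\setminus\{0\}$, and $\R^{n*}$ for the dual of $\R^n$. The convex hull is denoted by $\operatorname{co}$, with $\operatorname{co}\emptyset=\emptyset$ and $\operatorname{span}\emptyset=\{0\}$. A \emph{convex cone} is a set which contains $0$ and is stable under sums and under multiplication by nonnegative numbers.

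The G\^ateaux differential of $\Phi$ at $a$, when it exists, is the linear map $D_G\Phi(a)$ such that $\tau^{-1}(\Phi(a+\tau v)-\Phi(a))\to D_G\Phi(a)v$ as $\tau\to0$, for every $v$. The partial differentials with respect to the state and to the control are $D_{G,1}$ and $D_{G,2}$. As usual, a function assumed differentiable at a point is understood to be defined, or extended, around this point.

\begin{theorem}[Hahn--Banach]\label{HB}
If $Y$ is a real vector space and $q:Y\to\R$ is subadditive and positively homogeneous, there is a linear form $\Lambda$ on $Y$ with $\Lambda\le q$.
\end{theorem}

\begin{theorem}[Brouwer]\label{Br}
A continuous map of a closed ball of $\R^m$ into itself has a fixed point.
\end{theorem}

Brouwer's theorem is used only when there are equality constraints. In that case it also underlies the proof in \cite{BN}, through \cite{Ha}.

\section{The weak Pontryagin principle with constrained controls}
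We take sets of controls of the form
\begin{equation}\label{U}
U_t=\{u\in\Omega_t:\ g_t^k(u)\ge0\ \ (1\le k\le m_i),\quad e_t^j(u)=0\ \ (1\le j\le m_e)\},
\end{equation}
where $\Omega_t\subset\R^d$ and $g_t^k,e_t^j:\R^d\to\R$. The integers $m_i$ and $m_e$ may be zero.

We need three classical facts, which we prove. The first is a variant of the extension theorem of M.~Riesz \cite{Ri}.

\begin{lemma}\label{cone}
Let $C\neq Y$ be a convex cone in a real vector space $Y$, and let $F$ be a finite-dimensional subspace with $C+F=Y$. Then some linear form $\Lambda$ on $Y$ is nonnegative on $C$ and not identically zero on $F$.
\end{lemma}

\begin{proof}
Add to $C$, one at a time, the lines spanned by a basis of $F$, and stop just before reaching $Y$. This gives a convex cone $D\supset C$ and $b\in F$ with $D\ne Y$ and $D+\R b=Y$. The vectors $b$ and $-b$ are not both in $D$, so we may assume $-b\notin D$. Put
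\[
q(y):=\inf\{r\in\R:\ rb-y\in D\}.
\]
Since $D+\R b=Y$, there are $r,r'$ with $rb-y\in D$ and $r'b+y\in D$. For any such pair $(r+r')b\in D$, so $r\ge-r'$. Thus $q$ is finite. It is subadditive and positively homogeneous because $D$ is a convex cone. Take a linear $\Lambda\le q$. For $c\in C$ we have $q(-c)\le0$, so $\Lambda(c)\ge0$. Also $q(-b)\le-1$, so $\Lambda(b)\ge1$.
\end{proof}

The second is the primal form of the condition of Mangasarian and Fromovitz \cite{MF}; compare Lemma 4.4 of \cite{BN}.

\begin{lemma}\label{mf}
Let $(\psi_j)$ and $(\varphi_k)$ be finite, possibly empty, families in $\R^{d*}$. Assume that the $\psi_j$ are linearly independent and that $\operatorname{span}\{\psi_j\}\cap\operatorname{co}\{\varphi_k\}=\emptyset$. Then, for any real numbers $a_j,b_k$, there is $\eta\in\R^d$ with $\psi_j(\eta)=a_j$ and $\varphi_k(\eta)\ge b_k$ for all $j,k$.
\end{lemma}

\begin{proof}
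By independence the equations have a solution $\eta_0$, which suffices if there is no $\varphi_k$. Otherwise identify $\R^{d*}$ with the Euclidean space $\R^d$, and let $w$ be the point of least norm of the closed convex set $M:=\operatorname{co}\{\varphi_k\}+\operatorname{span}\{\psi_j\}$. Since $0\notin M$, we have $\chi(w)\ge\|w\|^2>0$ for all $\chi\in M$. So $\varphi_k(w)>0$, and $\psi_j(w)=0$ because $M+\R\psi_j=M$. Take $\eta=\eta_0+rw$ with $r$ large.
\end{proof}

The third passes from a linearized system to the nonlinear one. The use of Brouwer's theorem for this purpose is found in Halkin \cite{Ha} and, without implicit functions, in Michel (see \cite[Appendix B]{BH}).

\begin{lemma}\label{fix}
Let $W$ be a finite-dimensional normed space, and let $E,I$ be finite sets. Let $G=(G_E,G_I)$ map a neighborhood of $0\in W$ into $\R^E\times\R^I$, with $G(0)=0$ and with a G\^ateaux differential $L=(L_E,L_I)$ at $0$. If $E\ne\emptyset$, assume also that $G$ is Fr\'echet differentiable at $0$ and that $G_E$ is continuous near $0$. If
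\[
L(W)+(\{0\}\times\R_+^I)=\R^E\times\R^I,
\]
then there are $v$ arbitrarily close to $0$ with $G_E(v)=0$ and $G_s(v)>0$ for all $s\in I$.
\end{lemma}

\begin{proof}
Writing $(0,(-1,\dots,-1))$ as $L(-w)$ plus an element of $\{0\}\times\R^I_+$, we get $w$ with $L_Ew=0$ and $L_sw\ge1$ for $s\in I$. If $E=\emptyset$, take $v=\tau w$ with $\tau>0$ small.

Otherwise $L_E$, being onto, has a linear right inverse $R$. On the closed unit ball of $\R^E$ define
\[
T_\tau(a):=a-\tau^{-1}G_E(\tau(w+Ra)).
\]
Since $L_E(w+Ra)=a$, Fr\'echet differentiability gives $T_\tau\to0$ uniformly as $\tau\downarrow0$. So for small $\tau$ the map $T_\tau$ sends the ball continuously into itself and has a fixed point $a_\tau$; moreover $a_\tau=T_\tau(a_\tau)\to0$. Then $v_\tau:=\tau(w+Ra_\tau)$ tends to $0$, $G_E(v_\tau)=0$, and $\tau^{-1}G_s(v_\tau)\to L_sw\ge1$ for $s\in I$.
\end{proof}

The \emph{constraints of date $t$} are the scalar equalities and inequalities imposed on $f_t^\alpha(x_t,u_t)-x_{t+1}^\alpha$ for $1\le\alpha\le n$ (the \emph{dynamic} constraints), and on $g^k_t(u_t)$ and $e^j_t(u_t)$ (the \emph{control} constraints). A constraint is \emph{saturated} if this expression vanishes at $\hat z$. In particular every equality constraint is saturated.

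\begin{theorem}\label{main}
Let $\hat z$ solve $(P^1)$, $(P^2)$ or $(P^3)$ for the system {\rm(Di)} or {\rm(De)}, with $U_t$ given by \eqref{U}. Suppose that the following hold for every $t\in\N$, where ``the point'' means $(\hat x_t,\hat u_t)$ or $\hat u_t$ according to the function.
\begin{itemize}
\item[(i)] $\hat u_t\in\operatorname{int}\Omega_t$, and $\phi_t,f_t,g_t^k,e_t^j$ are G\^ateaux differentiable at the point.
\item[(ii)] The functions $f_t^\alpha,g_t^k$ of the unsaturated constraints are lower semicontinuous at the point.
\item[(iii)] If the system is {\rm(De)} or if $m_e\ge1$, then $\phi_t$ and the functions $f_t^\alpha,g_t^k,e_t^j$ of the saturated constraints are Fr\'echet differentiable at the point, and those of the equality constraints are continuous on a neighborhood of it.
\item[(iv)] The forms $D_Ge_t^j(\hat u_t)$, $1\le j\le m_e$, are linearly independent, and their span does not meet $\operatorname{co}\{D_Gg_t^k(\hat u_t): g_t^k(\hat u_t)=0\}$.
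\item[(v)] If $t\ge1$, either $D_{G,1}f_t(\hat x_t,\hat u_t)$ is invertible, or the system is {\rm(Di)} and this matrix has nonnegative entries and a positive diagonal.
\end{itemize}
Then there are $\lambda_0\in\R$ and, for $t\in\N$, $p_{t+1}\in\R^{n*}$ and real numbers $\lambda_{t,j}$, $\mu_{t,k}$ with the following properties.
\begin{itemize}
\item[(NN)] $(\lambda_0,p_1)\ne(0,0)$.
\item[(Si)] $\lambda_0\ge0$ and all $\mu_{t,k}\ge0$; for {\rm(Di)}, also all $p_{t+1}\ge0$.
\item[(S$\ell$)] $p_{t+1}^\alpha\,(f_t^\alpha(\hat x_t,\hat u_t)-\hat x_{t+1}^\alpha)=0$ and $\mu_{t,k}\,g_t^k(\hat u_t)=0$ for all $t,\alpha,k$.
\item[(AE)] $p_t=p_{t+1}\circ D_{G,1}f_t(\hat x_t,\hat u_t)+\lambda_0D_{G,1}\phi_t(\hat x_t,\hat u_t)$ for all $t\in\N_*$.
\item[(WM)] For all $t\in\N$,
\begin{multline*}
p_{t+1}\circ D_{G,2}f_t(\hat x_t,\hat u_t)+\lambda_0D_{G,2}\phi_t(\hat x_t,\hat u_t)\\
+\sum_{j=1}^{m_e}\lambda_{t,j}D_Ge_t^j(\hat u_t)+\sum_{k=1}^{m_i}\mu_{t,k}D_Gg_t^k(\hat u_t)=0.
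\end{multline*}
\end{itemize}
\end{theorem}

\begin{proof}
All differentials are taken along $\hat z$, and we omit their arguments. Let $V$ be the space of finitely supported sequences $v=(\xi_t,\eta_t)_{t\in\N}$ in $\R^n\times\R^d$ with $\xi_0=0$. Let $S$ consist of the saturated constraints of all dates and of one more index $*$, for the criterion. For a constraint $s\in S$ let $G_s(v)$ be the value of its expression at $\hat z+v$, and put
\[
G_*(v):=\sum_t\bigl(\phi_t(\hat x_t+\xi_t,\hat u_t+\eta_t)-\phi_t(\hat x_t,\hat u_t)\bigr).
\]
These functions vanish at $0$. Their derivatives $L_sv$ at $0$ in the direction $v$ are, according to the type of $s$,
\begin{equation}\label{L}
\sum_tD_G\phi_t\cdot(\xi_t,\eta_t),\qquad D_Gf_t^\alpha\cdot(\xi_t,\eta_t)-\xi^\alpha_{t+1},\qquad D_Gg_t^k\cdot\eta_t,\qquad D_Ge_t^j\cdot\eta_t .
\end{equation}
So $L=(L_s)_{s\in S}$ maps $V$ linearly into the space $Y$ of finitely supported real families indexed by $S$. Define the convex cones
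\[
K:=\{y\in Y:\ y\ge0,\ \ y_s=0\text{ for every equality constraint }s\},\qquad C:=L(V)+K.
\]
Let $F\subset Y$ be the subspace of the families supported by $*$ and the saturated dynamic constraints of date $0$. Its dimension is at most $n+1$.

For $h\in\N$ let $V_h$ and $Y_h$ be the finite-dimensional subspaces of $V$ and $Y$ in which the coordinates of date $>h$ vanish; the coordinate $*$ is free in $Y_h$. By \eqref{L}, $L(V_h)\subset Y_h$. The convex cones $C_h:=L(V_h)+(K\cap Y_h)\subset Y_h$ increase with $h$, and their union is $C$.

\smallskip
\emph{Step 1: $C_h+F=Y_h$ for every $h$, and hence $C+F=Y$.}
Let $y\in Y_h$. We consider $v\in V_h$ whose only nonzero term is $(\xi_h,\eta_h)$. By (iv) and Lemma \ref{mf} we can choose $\eta_h$ so that, for the saturated control constraints $s$ of date $h$,
\begin{equation}\label{sign}
y_s+L_sv=0\ \text{ if $s$ is an equality},\qquad y_s+L_sv\ge0\ \text{ otherwise}.
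\end{equation}
If $h=0$, this says that $y+Lv\in(K\cap Y_0)+F$, so $y\in C_0+F$.

If $h\ge1$, we then choose $\xi_h$ so that \eqref{sign} also holds for the saturated dynamic constraints of date $h$. This is possible by (v). In the invertible case $D_{G,1}f_h\cdot\xi_h$ can take any value. In the other case these constraints are inequalities, and $\xi_h=(r,\dots,r)$ works for large $r$. Thus $y+Lv\in(K\cap Y_h)+Y_{h-1}$, and by induction $y\in C_h+C_{h-1}+F=C_h+F$.

\smallskip
\emph{Step 2: $C\ne Y$.}
Suppose $C=Y$. Then the vectors of a basis of $F$ and their opposites lie in a single $C_h$. So $F\subset C_h$, and $C_h=Y_h$ by Step 1. By (i) and (iii) we may therefore apply Lemma \ref{fix} with $W=V_h$, with $E$ the equality constraints of dates $\le h$, and with $I$ the remaining coordinates of $Y_h$. It gives arbitrarily small $v\in V_h$ such that $G_*(v)>0$ and $\hat z+v$ satisfies the saturated constraints of dates $\le h$.

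For $v$ small enough, the finitely many unsaturated constraints of dates $\le h$ hold by (ii), and the states and controls stay in $X_t$ and $\Omega_t$. The initial state and the constraints of later dates are untouched. So $\hat z+v$ is admissible, and
\[
J_T(\hat z+v)-J_T(\hat z)=G_*(v)>0\qquad\text{for all }T\ge h.
\]
This contradicts each of $(P^1)$, $(P^2)$, $(P^3)$.

\smallskip
\emph{Step 3: the multipliers.}
Lemma \ref{cone} gives a linear form $\Lambda(y)=\sum_{s\in S}\Lambda_sy_s$ which is nonnegative on $C$ and nonzero on $F$. Name its coefficients $\lambda_0$, $p_{t+1}^\alpha$, $\mu_{t,k}$, $\lambda_{t,j}$, in the order of \eqref{L}, and give the multiplier $0$ to each unsaturated constraint. This last choice gives (S$\ell$), $\Lambda|_F\ne0$ is (NN), and $\Lambda\ge0$ on $K$ is (Si). Finally, $\Lambda$ is nonnegative on the subspace $L(V)$, so it vanishes there: for all $v\in V$,
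\begin{multline*}
\sum_t\Bigl(\lambda_0D_G\phi_t\cdot(\xi_t,\eta_t)+p_{t+1}\bigl(D_Gf_t\cdot(\xi_t,\eta_t)-\xi_{t+1}\bigr)\\
+\sum_j\lambda_{t,j}D_Ge_t^j\cdot\eta_t+\sum_k\mu_{t,k}D_Gg_t^k\cdot\eta_t\Bigr)=0 .
\end{multline*}
The coefficient of $\xi_t$, $t\ge1$, gives (AE), and that of $\eta_t$, $t\ge0$, gives (WM).
\end{proof}

\begin{remark}
Step 2 uses optimality only against modifications at finitely many dates, which is the observation behind the reduction of \cite{BCh}. A backward resolution of the linearized equations, similar to Step 1, serves in \cite[Lemma 4.2]{BB2} to prove a surjectivity in finite horizon. Finite codimension is used in \cite{BB1} to keep limits of multipliers away from zero. The positivity condition in (v) goes back to \cite{Bl1}.
\end{remark}

\section{The five principles of Blot and Ngo}
Each principle of \cite{BN} is a particular case of Theorem \ref{main}, since a Fr\'echet differential is also a G\^ateaux differential.
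\begin{itemize}
\item \emph{Interior optimal controls} (Theorems 3.1 and 3.2 of \cite{BN}). Take (Di), $\Omega_t=U_t$ and $m_i=m_e=0$. Assumptions (iii) and (iv) are void, and the two theorems correspond to the two alternatives in (v).
\item \emph{Controls defined by inequalities} (Theorem 4.3 of \cite{BN}). Take (Di), $\Omega_t=\R^d$ and $m_e=0$. Assumption (iii) is void, and (iv) reads
\[
0\notin\operatorname{co}\{D_Gg_t^k(\hat u_t):g_t^k(\hat u_t)=0\}.
\]
\item \emph{Controls defined by equalities and inequalities, system {\rm(Di)}} (Theorem 4.7 of \cite{BN}). Take $\Omega_t=\R^d$. Assumptions (i)--(vi) there give our (i)--(iii), assumptions (vii) and (viii) there are our (iv), and either of (ix) and (x) there gives our (v).
\item \emph{The same controls, system {\rm(De)}} (Theorem 4.8 of \cite{BN}). Assumptions (i)--(v) there give our (i)--(iii), assumptions (vi) and (vii) there are our (iv), and (viii) there is our (v). In that statement (AE) is also written for $t=0$, where it only defines $p_0$.
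\end{itemize}

\end{document}
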